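# The Affine-Invariant Complexity of Minimax Problems over Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank–Wolfe method minimizes a smooth convex function over any polytope in $\mathcal O(C/\epsilon)$ steps, where $C$ is an affine-invariant curvature constant. We prove that no first-order method extends this guarantee to minimax problems. On some polytopes with at most $M$ facets, every randomized algorithm needs $M^{\Omega(1)}$ gradient calls to solve bilinear games to the constant relative accuracy $\epsilon=C/15$. This holds even when the polytopes are known and projections are free. We also identify the geometry responsible. For polytopes with at most $M$ facets and Minkowski asymmetry at most $\kappa$, a multi-loop Frank–Wolfe method that uses the facet description of the primal polytope solves smooth nonconvex–concave problems to Frank–Wolfe gap $\epsilon$ with $\operatorname{poly}(\kappa,\log M,C/\epsilon)$ calls. For $1\le\kappa\le M$, the worst-case complexity at accuracy $C/15$ is therefore $(\kappa\log M)^{\Theta(1)}$. We do not determine the exact exponent.

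## 1 Introduction

The Frank–Wolfe method needs no choice of norm. Its rate for smooth minimization depends only on how much the objective curves along segments of the feasible set. The dimension and shape of the set play no role (Jaggi, 2013). We study whether the same is possible for

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{P}$$

where $\mathcal X,\mathcal Y$ are polytopes and $f$ is smooth. We consider the nonconvex–concave (NC–C), convex–concave (C–C), and bilinear settings.

Existing projection-free guarantees for Problem P involve further geometric constants. The affine-invariant analysis of Gidel et al. (2017) over polytopes requires strong convexity–concavity and weak coupling. The bounds of Boroun et al. (2023), Giang-Tran et al. (2026), and Giang-Tran & Shafiee (2026) use Euclidean constants. Anonymous (2026) obtain single-loop rates of $\mathcal O(\epsilon^{-3})$ for NC–C and $\mathcal O(\epsilon^{-2})$ for C–C problems over polytopes. Their constants involve pyramidal widths, which depend polynomially on the dimension even for the cube.

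There is reason to hope that such dependence is avoidable. For C–C problems over polytopes with $N$ vertices, entropic mirror-prox reaches saddle-point gap $\epsilon$ in $\mathcal O((C/\epsilon)\log N)$ gradient calls (Nemirovski, 2004). Sherman (2017) obtains polylogarithmic dimension dependence for bilinear box–simplex games, although a box has exponentially many vertices. This leads to the following question:

*How much must the geometry of the polytopes cost in minimax optimization, given that it costs nothing in minimization?*

**Table 1:** Worst-case number of gradient calls at accuracy $\epsilon=C/15$. The minimax entries hold for each of the bilinear, C–C, and NC–C classes.

| Problem | Polytopes | Complexity | Source |
|---|---|---|---|
| Convex minimization | arbitrary | $\mathcal O(1)$ | Jaggi (2013) |
| Minimax | $M$ facets | $M^{\Theta(1)}$ | **This paper** |
| Minimax | $M$ facets, centrally symmetric | $(\log M)^{\Theta(1)}$ | **This paper** |
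| Minimax | $M$ facets, asymmetry at most $\kappa\le M$ | $(\kappa\log M)^{\Theta(1)}$ | **This paper** |

We answer this question up to the exponent. The main difficulty is the lower bound. A standard hard instance is a chain of $n$ hidden coordinates that can be discovered only one at a time. On such a chain, an algorithm can spread its error over all the links, and the gap falls to $\mathcal O(1/n)$. To keep the gap constant, we design the polytopes so that an informed player can *search* for a link where its opponent fails. Polynomial fingerprints and a communication protocol implement this search with only $n^{\mathcal O(1)}$ facets.

**Contributions.** First, we prove an $M^{\Omega(1)}$ lower bound at constant accuracy for all randomized first-order algorithms. To the best of our knowledge, no bound growing faster than polylogarithmically in the dimension was known in this model. Hence the geometric factors in the guarantees above cannot be reduced to $M^{o(1)}$, with or without projections.

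Second, we give an algorithm for arbitrary polytopes whose complexity is polynomial in $\kappa$, $\log M$, and $C/\epsilon$. Polynomial dependence on both $\kappa$ and $\log M$ is necessary. The algorithm's exponents in $1/\epsilon$ are larger than the best Euclidean ones; its purpose is to determine the dependence on geometry.

## 2 Problem Setup

Write $\|\cdot\|_{\mathcal X}$ for the norm with unit ball $\mathcal X-\mathcal X$, and let $\|g\|_{\mathcal X,*}=\max_{u,u'\in\mathcal X}\langle g,u-u'\rangle$. We use the same notation for $\mathcal Y$.

**Assumption 2.1 (Curvature).** The function $f$ is continuously differentiable on $\mathcal X\times\mathcal Y$. For any two feasible pairs, both
$$\|\nabla_xf(x,y)-\nabla_xf(x',y')\|_{\mathcal X,*}\quad\text{and}\quad\|\nabla_yf(x,y)-\nabla_yf(x',y')\|_{\mathcal Y,*}$$
are at most $C(\|x-x'\|_{\mathcal X}+\|y-y'\|_{\mathcal Y})$.

The constant $C$ is affine-invariant. If $f$ is $L$-smooth in the Euclidean norm and both diameters are at most $D$, one may take $C=LD^2$.

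The problem is NC–C if every $f(x,\cdot)$ is concave, and C–C if every $f(\cdot,y)$ is also convex. We call it bilinear if $f$ is affine in each variable.

**Definition 2.2 (Asymmetry).** The Minkowski asymmetry of a polytope $P$ is the least $\kappa\ge1$ such that $-(P-c)\subseteq\kappa(P-c)$ for some center $c\in P$.

It equals one for centrally symmetric polytopes and is at most $\dim P$ (Grünbaum, 1963).

### 2.1 Certificates and oracle model

Define the Frank–Wolfe gaps
$$\mathcal G_{\mathcal X}(x,y)=\max_{u\in\mathcal X}\langle\nabla_xf(x,y),x-u\rangle,\qquad \mathcal G_{\mathcal Y}(x,y)=\max_{v\in\mathcal Y}\langle\nabla_yf(x,y),v-y\rangle.$$
Following Anonymous (2026), a feasible pair is an *$\epsilon$-FWSP* if both gaps are at most $\epsilon$. For C–C problems, an $\epsilon$-FWSP has saddle-point gap
$$\mathcal G(x,y):=\max_{v\in\mathcal Y}f(x,v)-\min_{u\in\mathcal X}f(u,y)\le2\epsilon.$$

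An algorithm knows $\mathcal X,\mathcal Y,C$, and $\epsilon$. A *gradient call* returns $f$ and $\nabla f$ at a chosen point. Our lower bounds allow randomization, infeasible query points, and unlimited computation between calls.

## 3 Main Results

### 3.1 Algorithm

Suppose both polytopes have at most $M$ facets and asymmetry at most $\kappa$, and let $0<\epsilon\le C$. Work in their affine hulls, with their centers at the origin.

Equip the primal space with the norm whose unit ball is $2\kappa(\mathcal X\cap-\mathcal X)$. It has the form $\|x\|=\max_{j\le M}|\langle a_j,x\rangle|$, where the $a_j$ are scaled facet normals of $\mathcal X$. Define $\|y\|$ analogously. Set
$$\xi=\frac{\epsilon}{4\kappa^2C},\qquad\theta=\frac1{1+2\kappa\xi},\qquad F(x,y)=\frac{f(\theta x,y)}{\kappa^2C},$$
$$\lambda=4\ln(2M),\qquad b=3\ln(4MT),\qquad r=\frac{\sqrt\lambda+3}{\sqrt T},\qquad s=\frac r{4b},$$
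where $T$ is the least positive integer with $40br\le\xi$.

The method takes short steps on the nonsmooth function $\Phi(x)=\max_yF(x,y)$. It finds each direction by running an online learner against approximate dual best responses. The learner adapts its metric by reweighting the facets. Below, LMO denotes a linear minimization oracle.

> **Algorithm 1: Facet-Reweighted Frank–Wolfe Method**
>
> Let $g_0$ be $\nabla_xF$ at any feasible pair. Set $x=x^0=\mathrm{LMO}_{\mathcal X}(g_0)$. Repeat:
>
> 1. Set $u_1=x^0$ and $w_{0,j}=1/M$ for all $j$.
> 2. For $t=1,\dots,T$:
>    - Obtain $y_t$ by $\lceil4/r^2\rceil$ Frank–Wolfe steps maximizing $F(x+s(u_t-x),\cdot)$.
>    - Set $g_t=\nabla_xF(x,y_t)$ and $h_t=g_t-g_0$.
>    - Let $z_t$ be the unconstrained minimizer of $\frac12\sum_jw_{t-1,j}e^{\langle a_j,z\rangle^2}-\langle h_t,z\rangle$.
>    - Set $w_{t,j}=w_{t-1,j}e^{\langle a_j,z_t\rangle^2}$, $\;W_t=\sum_jw_{t,j}$, and $H_t=\sum_jw_{t,j}a_ja_j^\top$.
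>    - Run Frank–Wolfe on $u\mapsto\langle g_t,u\rangle+\frac12\|u-u_t\|_{H_t}^2$ over $\mathcal X$ until the gap is at most $W_t/T$. Call the result $u_{t+1}$.
> 3. Let $\bar u,\bar y$ be the averages of $u_t,y_t$ over $t=1,\dots,T$.
> 4. If $\mathcal G^F_{\mathcal X}(x,\bar y)\le\xi$, return $(x,\bar y)$. Otherwise replace $x$ by $x^+=x+s(\bar u-x)$.

The superscript $F$ denotes gaps computed for $F$. All gradient calls to $f$ are at feasible points.

### 3.2 Complexity Guarantees

**Theorem 3.1 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $M$. Consider randomized algorithms that return a $(C/15)$-FWSP with probability at least $2/3$ for every bilinear $f$ satisfying Assumption 2.1.

(i) There are polytopes with at most $M$ facets on which every such algorithm needs at least $M^c$ gradient calls in the worst case.

(ii) There are centrally symmetric polytopes with at most $M$ facets on which every such algorithm needs at least $(\log M)^c$ gradient calls in the worst case.

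**Theorem 3.2 (Upper bounds).** Suppose Assumption 2.1 holds, $0<\epsilon\le C$, and both polytopes have at most $M$ facets and asymmetry at most $\kappa$. Put $\rho=\kappa^2C/\epsilon$. Algorithm 1 returns an $\epsilon$-FWSP using

(i) $\mathcal O(\rho^6\log^7(2M\rho))$ gradient calls for NC–C problems;

(ii) $\mathcal O(\rho^5\log^8(2M\rho))$ gradient calls for C–C problems.

The same bounds, multiplied by $\log(2M)$, hold for LMO calls.

**Corollary 3.3.** Let $1\le\kappa\le M$, with $M$ sufficiently large. Over polytopes with at most $M$ facets and asymmetry at most $\kappa$, the worst-case gradient complexity of finding a $(C/15)$-FWSP is
$$\Omega\big((\kappa\log M)^{c/2}\big)\quad\text{and}\quad\mathcal O(\kappa^{12}\log^7M).$$
This holds for each of the bilinear, C–C, and NC–C classes.

*Proof.* The upper bound is Theorem 3.2(i). A polytope with at most $\kappa$ facets has dimension, and hence asymmetry, at most $\kappa$. Theorem 3.1 therefore gives the lower bound $\Omega(\max\{\kappa^c,(\log M)^c\})$. ∎

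## 4 Complexity Analysis

Auxiliary notation is local to each subsection and its appendix.

### 4.1 Lower Bounds

The objective hides keys $K_1,\dots,K_n$, and $K_0$ is public. The dual player commits to guesses for the keys. The primal player wins by locating adjacent positions where the first guess is right and the second is wrong. Such positions exist whenever the guess for $K_n$ is wrong. The polytopes encode a $k$-ary search for them, of depth $k$.

Fix a large integer $k$ and a prime $q\in[k^4,2k^4]$. For $t,s\in\mathbb F_q^{k-1}$, let $\iota(t,s)$ be the first index at which they differ, with $\iota(t,t)=k$.

**Lemma 4.1 (First difference).** There is an absolute integer $c_0$ with the following property. There exist a set $\mathcal T$ of size at most $k^{c_0}$, a map $o:\mathcal T\to\{1,\dots,k\}$, and functions $\alpha_\tau,\beta_\tau:\mathbb F_q^{k-1}\to[0,1]$ such that, for all $t,s$,
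$$\sum_{\tau\in\mathcal T}\alpha_\tau(t)\beta_\tau(s)=1,\qquad\sum_{\tau:\,o(\tau)\ne\iota(t,s)}\alpha_\tau(t)\beta_\tau(s)\le k^{-2}.$$

This restates a known communication protocol; see Appendix B.1.

**Keys.** Let $\mathcal K$ be the set of polynomials over $\mathbb F_q$ of degree less than $\Delta=(8+2c_0)k$. Put $n=k^k$ and $Q=(qk^{c_0})^k$. Then
$$n\le Q,\qquad Q^8\le|\mathcal K|=n^{\mathcal O(1)}.\tag{1}$$

**Search tree.** The nodes are the words $h$ of length at most $k$ over $\mathbb F_q\times\mathcal T$. We write $hr\tau$ for a child of $h$. There are at most $Q$ leaves.

The root $\varnothing$ carries the interval $[0,n]$. At an internal node, divide its interval into $k$ equal parts at the points $m_h(0)<\dots<m_h(k)$. The child $hr\tau$ receives part number $o(\tau)$. A leaf carries a unit interval, whose endpoints we denote by $m_h(0)=j(h)-1$ and $m_h(k)=j(h)$.

**The primal polytope.** Its nonnegative variables are masses $x(h)$ at all nodes, $x_{h,r}(t)$ at internal nodes, and $x_h(K)$ at leaves. The constraints are
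$$x(\varnothing)=1,\qquad\sum_tx_{h,r}(t)=x(h),\qquad\sum_Kx_h(K)=x(h),$$
$$x(hr\tau)=\frac1q\sum_t\alpha_\tau(t)\,x_{h,r}(t).\tag{2}$$

**The dual polytope.** Its nonnegative variables are masses $y(h)$ and guesses $p_{h,i}(K)$. Here $0\le i\le k$ at internal nodes and $i\in\{0,k\}$ at leaves. Internal nodes also have variables $y_{h,r}(s)$ and $\pi_{h,r,i}(s,K)$ for $0\le i\le k$. With $K_0=0$, the constraints are
$$y(\varnothing)=p_{\varnothing,0}(K_0)=1,\qquad\sum_Kp_{h,i}(K)=y(h),$$
$$\sum_s\pi_{h,r,i}(s,K)=p_{h,i}(K),\qquad\sum_K\pi_{h,r,i}(s,K)=y_{h,r}(s),\tag{3}$$
$$\pi_{h,r,i}(s,K)=0\quad\text{if }0<i<k\text{ and }K(r)\ne s_i,\tag{4}$$
$$p_{hr\tau,0}(K)=\sum_s\beta_\tau(s)\pi_{h,r,o(\tau)-1}(s,K),\qquad p_{hr\tau,k}(K)=\sum_s\beta_\tau(s)\pi_{h,r,o(\tau)}(s,K).\tag{5}$$

By (3), each guess is committed independently of the evaluation point $r$. By (4), the string $s$ lists the fingerprints of the guesses. By (5), a child inherits the guesses at its endpoints.

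No variable involves more than one key. Consequently each polytope has $n^{\mathcal O(1)}$ variables. Nonnegativity constraints are the only inequalities, so each polytope has $n^{\mathcal O(1)}$ facets.

**The payoff.** For $\mathbf K=(K_1,\dots,K_n)\in\mathcal K^n$, define
$$f_{\mathbf K}(x,y)=\sum_{h\text{ leaf}}x_h(K_{j(h)})\big[p_{h,k}(K_{j(h)})-p_{h,0}(K_{j(h)-1})\big].\tag{6}$$

**Proposition 4.2 (Constant gap).** We have $|f_{\mathbf K}|\le1$ on $\mathcal X\times\mathcal Y$. There are feasible $x^\star,y^\star$, depending on $\mathbf K$, such that all feasible $x,y$ satisfy
$$f_{\mathbf K}(x,y^\star)=0,\qquad f_{\mathbf K}(x^\star,y)\le-1+p_{\varnothing,k}(K_n)+\mathcal O(1/k).$$

A small gap therefore requires knowing the last key. A dense query would reveal the sparse matrix in (6), so we mask it with a fixed random perturbation.

Let $\hat x$ collect the leaf variables $x_h(K)$, and let $\hat y$ collect the leaf variables $p_{h,i}(K)$. Write $f_{\mathbf K}=\langle\hat x,A\hat y\rangle$. Draw the keys independently and uniformly. Independently draw a matrix $G$ with i.i.d. $\mathcal N(0,Q^{-6})$ entries. The hard instance is
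$$f(x,y)=\langle\hat x,(A+G)\hat y\rangle.\tag{7}$$
The matrix is drawn once, and all oracle answers are exact.

**Proposition 4.3 (The last key stays hidden).** If an algorithm makes at most $(n-1)/2$ gradient calls to (7), its output $y\in\mathcal Y$ satisfies $p_{\varnothing,k}(K_n)\le1/20$ with probability $1-o(1)$ as $k\to\infty$, uniformly over algorithms.

Appendix B proves both propositions and derives Theorem 3.1.

### 4.2 Upper Bounds

The primal unit ball $\mathcal B=2\kappa(\mathcal X\cap-\mathcal X)$ satisfies
$$\mathcal X-\mathcal X\subseteq\mathcal B\subseteq\kappa(\mathcal X-\mathcal X),\qquad\theta(\mathcal X+\xi\mathcal B)\subseteq\mathcal X.$$
The first two inclusions also hold on the dual side. Thus both polytopes have diameter at most one in the new norms. Moreover, on $(\mathcal X+\xi\mathcal B)\times\mathcal Y$, the function $F$ is concave in $y$ and satisfies the inequalities of Assumption 2.1 in these norms with constant one.

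Fix an outer iteration. For independent uniform signs $\sigma_t$, define
$$R=\frac1T\max_{u\in\mathcal X}\sum_t\langle g_t,u_t-u\rangle,\qquad\mathfrak R=\Big(\mathbb E\Big\|\sum_t\sigma_th_t\Big\|_*^2\Big)^{1/2}.$$

**Lemma 4.4 (Regret).** We have $TR\le\frac32+2b\,\mathfrak R$.

For arbitrary gradients, $\mathfrak R$ may be of order $T$. However, concavity makes $\nabla_xF(x,\cdot)$ nearly affine on approximate best responses.

**Lemma 4.5 (Approximate affinity).** Let $z\in\mathcal X$, and let $y_I$ be the average of finitely many points $y_t\in\mathcal Y$, $t\in I$. Then
$$\Big\|\sum_{t\in I}\big(\nabla_xF(z,y_t)-\nabla_xF(z,y_I)\big)\Big\|_*\le\sum_{t\in I}\Big(\frac{\Phi(z)-F(z,y_t)}r+r\Big).$$

The suboptimality on the right is itself controlled by the regret. Solving the resulting inequality gives descent.

**Proposition 4.6 (One-step estimate).** Every outer iteration satisfies
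$$\mathcal G^F_{\mathcal Y}(x,\bar y)\le\xi,\qquad\Phi(x^+)\le\Phi(x)-s\big(\mathcal G^F_{\mathcal X}(x,\bar y)-\xi/2\big).$$

Appendix C proves these statements and Theorem 3.2.

## 5 Conclusion

The dimension-free guarantee of Frank–Wolfe does not extend to minimax optimization, for any first-order method. At accuracy $C/15$, the worst-case cost of geometry is polynomial in the asymmetry and in the logarithm of the number of facets.

The exact exponents remain open, and the constant $c$ from our construction is small. It is also open whether a polynomial lower bound holds on standard families such as flow or matching polytopes.

## A Additional Related Work

Lower bounds for bilinear problems have mainly addressed the dependence on accuracy. Ouyang & Xu (2021) treat Euclidean geometry. Kornowski & Shamir (2025) treat simplices, for which Karmarkar et al. (2026) give nearly matching algorithms. Hazan & Koren (2016) prove a polynomial lower bound at constant accuracy using best-response and payoff oracles. Those oracles do not reveal gradients, and their games can be solved with logarithmically many gradient calls.

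Our lower bound borrows three ideas. Searching for a disputed step comes from refereed computation (Canetti et al., 2013). Enforcing only local consistency of marginals follows Sherali & Adams (1990). Analyzing adaptive products with a planted Gaussian matrix follows Simchowitz et al. (2018).

The outer step of Algorithm 1 is related to composite Frank–Wolfe methods (Vladarean et al., 2023). Its inexact proximal step follows Lan & Zhou (2016). Adaptive metrics come from AdaGrad (Duchi et al., 2011), and regret bounds in terms of empirical Rademacher averages were developed by Foster et al. (2017). Lemma 4.4 is a direct version for polyhedral norms.

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 4.1

We use two published facts about two parties holding $\ell$-bit strings.

- If the strings are distinct, a public-coin protocol finds their first differing position with error at most $\delta$ using $\mathcal O(\log(\ell/\delta))$ bits (Feige et al., 1994; see also Barak et al., 2013).
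- Public coins can be replaced by private coins at the cost of additional error $\delta$ and $\mathcal O(\log(\ell/\delta))$ additional bits (Newman, 1991).

Encode $t$ and $s$ symbol by symbol. Append $0$ to the first encoding and $1$ to the second. Their first differing bit determines $\iota(t,s)$.

Take $\ell=\mathcal O(k\log k)$ and $\delta=k^{-2}/2$, and append the output to the transcript. The resulting private-coin protocol uses $\mathcal O(\log k)$ bits. Let $\mathcal T$ be its set of transcripts and $o$ its output map. The probability of a transcript is the product of the conditional probabilities of its bits. Grouping these factors by speaker gives $\alpha_\tau(t)\beta_\tau(s)$. ∎

### B.2 Proof of Proposition 4.2

**Boundedness.** Equations (3) and (5) imply
$$\sum_sy_{h,r}(s)=y(h),\qquad y(hr\tau)=\sum_s\beta_\tau(s)y_{h,r}(s).$$
Together with (2), this shows that all masses lie in $[0,1]$. Lemma 4.1 gives
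$$\sum_{r,\tau}x(hr\tau)y(hr\tau)=\frac1q\sum_{r,t,s}x_{h,r}(t)y_{h,r}(s)=x(h)y(h).$$
Hence
$$\sum_{|h|=\ell}x(h)y(h)=1\qquad(0\le\ell\le k).\tag{8}$$
Each bracket in (6) has absolute value at most $y(h)$, so $|f_{\mathbf K}|\le1$.

**Informed strategies.** Let $t_{h,r}=(K_{m_h(i)}(r))_{0<i<k}$ be the true fingerprint string.

Define $x^\star$ recursively by concentrating $x_{h,r}$ on $t_{h,r}$ and each leaf vector $x_h$ on $K_{j(h)}$. Define $y^\star$ by concentrating $p_{h,i}$ on $K_{m_h(i)}$, $y_{h,r}$ on $t_{h,r}$, and $\pi_{h,r,i}$ on the corresponding pair. Use the masses $y^\star(hr\tau)=\beta_\tau(t_{h,r})y^\star(h)$.

All constraints hold, and every bracket in (6) vanishes at $y^\star$.

**Soundness of the search.** Fix any $y\in\mathcal Y$. Define the error mass
$$e(h)=\sum_{K\ne K_{m_h(0)}}p_{h,0}(K)+p_{h,k}(K_{m_h(k)}).$$
It counts wrong guesses at the left endpoint and right guesses at the right endpoint. Fix an internal node $h$. For $1\le i\le k$, put
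$$E_{r,i}(s)=\sum_{K\ne K_{m_h(i-1)}}\pi_{h,r,i-1}(s,K)+\pi_{h,r,i}(s,K_{m_h(i)}).$$
Then $0\le E_{r,i}(s)\le2y_{h,r}(s)$, and (5) gives $e(hr\tau)=\sum_s\beta_\tau(s)E_{r,o(\tau)}(s)$. By Lemma 4.1,
$$\sum_\tau\alpha_\tau(t_{h,r})e(hr\tau)\le2k^{-2}y(h)+\sum_sE_{r,\iota(t_{h,r},s)}(s).\tag{9}$$

We bound the last sum, writing $i=\iota(t_{h,r},s)$.

- If $i<k$, then $s_i\ne K_{m_h(i)}(r)$. The second term of $E_{r,i}(s)$ vanishes by (4).
- The first terms with $i=1$ and the second terms with $i=k$ sum to at most $e(h)$, by (3).
- If $i>1$, then $s_{i-1}=K_{m_h(i-1)}(r)$. By (4), the first term involves only wrong keys that agree with the true key at $r$.

By (3), the terms of the last kind sum to at most
$$\sum_{i=1}^{k-1}\ \sum_{K\ne K_{m_h(i)}}p_{h,i}(K)\,\mathbf 1\{K(r)=K_{m_h(i)}(r)\}.$$
The weights $p_{h,i}$ do not depend on $r$, and distinct keys agree at fewer than $\Delta$ points. The average of this expression over $r$ is therefore at most $(k\Delta/q)y(h)=\mathcal O(k^{-2})y(h)$.

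Multiply (9) by $x^\star(h)/q$ and sum over $r$:
$$\sum_{r,\tau}x^\star(hr\tau)e(hr\tau)\le x^\star(h)e(h)+\mathcal O(k^{-2})\,x^\star(h)y(h).$$
Summing over all $k$ levels and using (8), we obtain
$$f_{\mathbf K}(x^\star,y)=\sum_{h\text{ leaf}}x^\star(h)\big(e(h)-y(h)\big)\le e(\varnothing)+\mathcal O(1/k)-1.$$
Finally, $e(\varnothing)=p_{\varnothing,k}(K_n)$. ∎

### B.3 Proof of Proposition 4.3

Fix the algorithm's random seed. Each gradient call can be simulated by one product with $A+G$ and one with its transpose. There are at most $n-1$ products.

**Reduction to independent observations.** By Gram–Schmidt, assume that the $t$-th query vector $w_t$ is a unit vector orthogonal to all earlier queries on the same side. Let $\Pi_t$ project onto the orthogonal complement of the earlier queries on the other side.

The part of the answer removed by $\Pi_t$ is already determined by earlier answers. The new observation is thus $\zeta_t=\Pi_t(A+G)w_t$, with transposes understood for left products.

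The matrices $uw_t^\top$, for $u\in\operatorname{range}\Pi_t$, are Frobenius-orthogonal to all previously observed directions. Since $G$ is an isotropic Gaussian, conditionally on the keys and the past,
$$\zeta_t\sim\mathcal N(\Pi_tAw_t,\;Q^{-6}\Pi_t).$$
Call the resulting joint law of keys and observations $\mathbb P$.

**A reference law.** Write $A=A_{\le t}+A_{>t}$, where $A_{\le t}$ contains the terms of (6) with $j(h)\le t$. Define $\mathbb P'$ in the same way as $\mathbb P$, but with conditional mean $\Pi_tA_{\le t}w_t$ at step $t$.

The matrix $A_{\le t}$ depends only on $K_1,\dots,K_t$. Hence, under $\mathbb P'$, the query $w_t$ is independent of $(K_t,\dots,K_n)$, and the output is independent of $K_n$.

Different leaves use disjoint rows and columns of $A$. For a right product,
$$\|A_{>t}w_t\|_2^2\le2\sum_{h:\,j(h)>t}\Big(w_t(h,k,K_{j(h)})^2+w_t(h,0,K_{j(h)-1})^2\Big).$$
For a left product,
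$$\|A_{>t}^\top w_t\|_2^2=2\sum_{h:\,j(h)>t}w_t(h,K_{j(h)})^2.$$
Every key appearing here has index at least $t$. In either case, the conditional expectation under $\mathbb P'$ given the past observations is at most $2/|\mathcal K|$.

The chain rule for relative entropy and (1) now give
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le n\cdot\frac{Q^6}2\cdot\frac2{|\mathcal K|}\le\frac1Q.$$
Also, $\mathbb E'[p_{\varnothing,k}(K_n)]=1/|\mathcal K|$. Markov's and Pinsker's inequalities yield
$$\mathbb P\big(p_{\varnothing,k}(K_n)>1/20\big)\le20/|\mathcal K|+(2Q)^{-1/2}.$$
Averaging over the seed completes the proof. ∎

### B.4 Proof of Theorem 3.1

**(i)** The matrix $G$ has $Q^{\mathcal O(1)}$ entries. Each exceeds $Q^{-2}/20$ in absolute value with probability at most $2e^{-Q^2/800}$. With probability $1-o(1)$, none does.

Feasible points satisfy $\|\hat x\|_1\le Q$ and $\|\hat y\|_1\le2Q$. On this event,
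$$|f-f_{\mathbf K}|\le0.1,\qquad|f|\le1.1\qquad\text{on }\mathcal X\times\mathcal Y.$$
Thus $|f(x-x',y-y')|\le4.4$ for feasible points, and Assumption 2.1 holds with $C=5$.

Suppose an algorithm makes at most $(n-1)/2$ calls. By Propositions 4.2 and 4.3, with probability $1-o(1)$ the instance is admissible and the output satisfies
$$\mathcal G(x,y)\ge f(x,y^\star)-f(x^\star,y)\ge1-\tfrac1{20}-\mathcal O(1/k)-\tfrac15>\tfrac23.\tag{10}$$
A $(C/15)$-FWSP has gap at most $2/3$. Hence the algorithm succeeds with probability below $2/3$ on some admissible instance. Rescaling gives any value of $C$.

The polytopes have at most $k^{c_1k}$ facets for an absolute constant $c_1$. Take the largest $k$ with $k^{c_1k}\le M$. Then $(n-1)/2\ge M^c$ for an absolute $c>0$.

**(ii)** Let $\mathcal X^s=\operatorname{conv}(\mathcal X\cup-\mathcal X)$, and define $\mathcal Y^s$ likewise. Every face of $\mathcal X^s$ is determined by a pair of possibly empty faces of $\mathcal X$ and $-\mathcal X$. If $\mathcal X$ has at most $m$ facets, then $\mathcal X^s$ has at most $4^m$ facets.

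Consider
$$f^s(x,y)=f(x,y)-2x(\varnothing)+2y(\varnothing).$$
On the event above, $|f|\le1.1$ on the symmetric hulls, so $C=5$ remains valid.

Write an output as $x=(1-\mu)x_1-\mu x_2$ and $y=(1-\nu)y_1-\nu y_2$, with $x_i\in\mathcal X$, $y_i\in\mathcal Y$, and $\mu,\nu\in[0,1]$. Restricting the deviations to $\mathcal X$ and $\mathcal Y$ gives
$$\mathcal G^s(x,y)\ge\max_{v\in\mathcal Y}f(x,v)-\min_{u\in\mathcal X}f(u,y)+4(\mu+\nu)\ge\mathcal G(x_1,y_1)+(4-2.2)(\mu+\nu).$$
A call to $f^s$ is simulated by one call to $f$, so (10) applies to $(x_1,y_1)$. Take $m=\lfloor\log_4M\rfloor$ and decrease $c$ if necessary. ∎

## C Proofs of the Upper Bounds

We use Jaggi (2013, Theorems 1 and 2). Suppose a convex function is $\Gamma$-smooth in a norm in which the feasible set has diameter at most one. Then $N\ge2$ Frank–Wolfe steps with stepsizes $2/(i+2)$ give suboptimality at most $2\Gamma/(N+2)$. Moreover, some iterate has Frank–Wolfe gap at most $27\Gamma/(4(N+2))$.

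Consequently, each $y_t$ is $r^2/2$-optimal for its subproblem. Each $u_{t+1}$ requires $\mathcal O(T)$ LMO calls, since its quadratic is $W_t$-smooth.

We also need the following estimate for fixed vectors $v_t$:
$$\mathbb E\Big\|\sum_t\sigma_tv_t\Big\|^2\le\lambda V,\qquad V=\max_j\sum_t\langle a_j,v_t\rangle^2.\tag{11}$$
To prove it, let $Z_j=\sum_t\sigma_t\langle a_j,v_t\rangle$ and let $\gamma$ be an independent standard Gaussian. For $V>0$,
$$\mathbb Ee^{Z_j^2/(4V)}=\mathbb Ee^{\gamma Z_j/\sqrt{2V}}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.$$
Summing over $j$ and applying Jensen's inequality proves (11). The same estimate holds for the norm on the $y$-space.

### C.1 Proof of Lemma 4.4

Optimality of $z_t$ gives $H_tz_t=h_t$. Set
$$c_t=\langle h_t,z_t\rangle=h_t^\top H_t^{-1}h_t=\sum_jw_{t,j}\langle a_j,z_t\rangle^2,\qquad S=\sum_tc_t.$$
The inequality $e^a-1\le ae^a$ gives $W_t-W_{t-1}\le c_t$. Hence $W_T\le1+S$.

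For $u\in\mathcal X$, the stopping rule for $u_{t+1}$ implies
$$\langle g_t,u_{t+1}-u\rangle\le\frac{W_t}T+\tfrac12\|u-u_t\|_{H_t}^2-\tfrac12\|u-u_{t+1}\|_{H_t}^2-\tfrac12\|u_t-u_{t+1}\|_{H_t}^2.$$
Young's inequality gives
$$\langle g_t,u_t-u_{t+1}\rangle\le\langle g_0,u_t-u_{t+1}\rangle+\tfrac12c_t+\tfrac12\|u_t-u_{t+1}\|_{H_t}^2.$$

Add these inequalities and sum over $t$. The $g_0$ terms sum to a nonpositive number because $u_1=\mathrm{LMO}_{\mathcal X}(g_0)$. The distance terms sum to at most $W_T/2$, because the weights are nondecreasing and $\mathcal X$ has diameter at most one. Therefore
$$TR\le\tfrac32W_T+\tfrac12S\le\tfrac32+2S.$$

It remains to bound $S$. The weight update gives
$$\sum_t\langle a_j,z_t\rangle^2=\ln(Mw_{T,j})\le\ln(M(1+S)).$$
By Cauchy–Schwarz and (11),
$$S=\mathbb E\Big\langle\sum_t\sigma_th_t,\sum_t\sigma_tz_t\Big\rangle\le\mathfrak R\sqrt{\lambda\ln(M(1+S))}.\tag{12}$$

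Since $\|h_t\|_*\le2$, we have $\mathfrak R\le2T$. Thus $S^2\le4T^2\lambda(\ln M+S)$, which implies $S\le5T^2\lambda\le15T^2M$. It follows that $\ln(M(1+S))\le2\ln(4MT)$. Substitution into (12) gives $S\le b\,\mathfrak R$. ∎

### C.2 Proof of Lemma 4.5

Define $J(z')=F(z',y_I)-|I|^{-1}\sum_{t\in I}F(z',y_t)$. By concavity, $J\ge0$ on $\mathcal X+\xi\mathcal B$. Its gradient is $2$-Lipschitz. Since $r\le\xi$, every unit vector $v$ satisfies
$$0\le J(z-rv)\le J(z)-r\langle\nabla J(z),v\rangle+r^2.$$
Thus $\|\nabla J(z)\|_*\le J(z)/r+r$. Use $F(z,y_I)\le\Phi(z)$ and multiply by $|I|$. ∎

### C.3 Proof of Proposition 4.6

**Regret controls suboptimality.** Define $\ell(u,y)=F(x,y)+s\langle\nabla_xF(x,y),u-x\rangle$. It differs from $F(x+s(u-x),y)$ by at most $s^2/2$. Hence $y_t$ maximizes $\ell(u_t,\cdot)$ to within $r^2/2+s^2$.

The function $\max_y\ell(\cdot,y)$ is convex. Jensen's inequality and the definition of $R$ give, for every $u\in\mathcal X$,
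$$\Phi(x^+)\le\frac1T\sum_t\ell(u,y_t)+sR+\frac{r^2+3s^2}2.\tag{13}$$
Take $u=\bar u$ and use $s\le r/12$. Then
$$\delta:=\frac1T\sum_t\big(\Phi(x^+)-F(x^+,y_t)\big)\le sR+r^2.\tag{14}$$

**Suboptimality controls regret.** Write $\psi(y)=\nabla_xF(x^+,y)$. Fix the signs, and let $I$ be either sign class. If $I$ is nonempty, then
$$|I|\,\|\psi(y_I)-\psi(\bar y)\|_*\le\Big\|\sum_{t\in I}(y_t-\bar y)\Big\|=\tfrac12\Big\|\sum_t\sigma_t(y_t-\bar y)\Big\|.$$
Applying Lemma 4.5 to each nonempty class yields
$$\Big\|\sum_t\sigma_t\big(\psi(y_t)-\psi(\bar y)\big)\Big\|_*\le T(\delta/r+r)+\Big\|\sum_t\sigma_t(y_t-\bar y)\Big\|.$$

We also have $\|g_t-\psi(y_t)\|_*\le s$ and $\|\psi(\bar y)-g_0\|_*\le2$. Taking $L^2$ norms and using (11),
$$\mathfrak R\le T(s+\delta/r+r)+(\sqrt\lambda+2)\sqrt T.$$
Lemma 4.4, the choices of $r$ and $s$, and (14) now imply
$$R\le2b(s+\delta/r+2r)\le R/2+r/2+6br.$$
Therefore $R\le13br$ and $\delta\le5r^2$.

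**The two gaps.** By concavity, $\bar y$ is $\delta$-optimal for $F(x^+,\cdot)$. A Frank–Wolfe step of size $r$ would increase this function by at least $r\,\mathcal G^F_{\mathcal Y}(x^+,\bar y)-r^2/2$. Hence
$$\mathcal G^F_{\mathcal Y}(x,\bar y)\le s+\delta/r+r/2\le6r\le\xi.$$

Lemma 4.5, applied at $x^+$ to all indices, gives
$$\Big\|\frac1T\sum_tg_t-\nabla_xF(x,\bar y)\Big\|_*\le2s+\delta/r+r\le7r.$$
Minimize (13) over $u$. Using $F(x,y_t)\le\Phi(x)$ and $r^2=4brs$, we get
$$\Phi(x^+)\le\Phi(x)-s\big(\mathcal G^F_{\mathcal X}(x,\bar y)-7r-17br\big).$$
Finally, $7r+17br\le20br\le\xi/2$. ∎

### C.4 Proof of Theorem 3.2

Let $e(x)=\Phi(x)-\min_{\mathcal X}\Phi$. Every feasible primal gradient is within distance two of $g_0$, and $x^0$ minimizes $\langle g_0,\cdot\rangle$. Thus $F(x^0,y)-F(u,y)\le2$ for all feasible $u,y$, so $e(x^0)\le2$.

**NC–C problems.** By Proposition 4.6, every nonterminal iteration decreases $e$ by at least $s\,\mathcal G^F_{\mathcal X}/2\ge s\xi/2$. There are at most $1+4/(s\xi)$ iterations.

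**C–C problems.** At a nonterminal iteration, convexity–concavity gives
$$e(x)\le\mathcal G^F_{\mathcal X}(x,\bar y)+\mathcal G^F_{\mathcal Y}(x,\bar y)\le2\mathcal G^F_{\mathcal X}(x,\bar y).$$
Hence $e(x^+)\le(1-s/4)e(x)$. After $\lceil(4/s)\ln(2/\xi)\rceil$ iterations we have $e\le\xi$, and at most $1+2/s$ further iterations remain.

**Oracle counts.** Minimality of $T$ gives $br=\Theta(\xi)$ and $b=\mathcal O(\log(2M/\xi))$. Therefore
$$1/s=\mathcal O(b^2/\xi),\qquad1/r^2=\mathcal O(b^2/\xi^2),\qquad T=\mathcal O(\lambda b^2/\xi^2).$$
Each iteration uses $\mathcal O(T/r^2)$ gradient calls and $\mathcal O(T^2)$ LMO calls. Since $\xi=1/(4\rho)$, the stated bounds follow.

**Return to the original objective.** At termination, both gaps for $F$ are at most $\xi$. Replacing $\theta x$ by $x$ changes each gradient of $f$ by at most $C(1-\theta)$ in the dual norms of Assumption 2.1. Both gaps for $f$ at $(x,\bar y)$ are thus at most
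$$\frac{\kappa^2C\xi}\theta+C(1-\theta)\le\tfrac32\kappa^2C\xi+2\kappa C\xi\le\epsilon.\qquad∎$$
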